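# The Exact Budget Exponent for Clustering Equilibrium Points in Gaussian Support Vector Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium-based support vector clustering trains a one-class support vector machine and then groups the equilibrium points of its decision function. Pham, Le and Dang make it scalable by capping the number of support vectors at a budget, and they bound the resulting error in the training objective. We determine how small the budget can be when the aim is to preserve the clusters. Take the Gaussian kernel and fix a trade-off parameter $C>\sqrt e$ with $2\ln C$ not an integer. We ask for a model that places each equilibrium point of the exact solution in the right cluster, or among the outliers, up to a tolerance $\delta$ in the threshold. If centres and real coefficients may be chosen freely, the worst-case budget in dimension $d$ is

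$$(\ln 1/\delta)^{\min\{d,\lfloor 2\ln C\rfloor\}-1+o(1)}\qquad(\delta\to0),$$

uniformly in $d$ and in the kernel width. By contrast, preserving the whole domain of novelty can require $\Omega(\min\{d,1/\delta\})$ support vectors. Models centred on training points, which include all three variants of Pham, Le and Dang, can require $\Omega(\min\{d,\delta^{-1/2}\})$ to separate just two equilibrium points. Our upper bound is an existence result, and its constant depends on $C$ in a non-explicit way.

## 1. Introduction

Support vector clustering [1] finds clusters of arbitrary shape without being told their number. Its first phase learns a kernel expansion $F$ whose superlevel set $\{F\ge1\}$ is called the domain of novelty. The clusters are the connected components of this domain. Its second phase assigns the data to these components. A common way to do so is to move each sample uphill to an equilibrium point of $F$ and to cluster only the equilibrium points [2, 3].

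Both phases slow down as the number of support vectors grows. Budget methods cap this number by removal, projection or merging [4], and reduced set methods replace the support vectors by a few free centres [5]. Pham, Le and Dang [3] bring removal and projection to support vector clustering. Their Theorem 7 bounds the objective gap by $O(\log T/T)$ after $T$ steps, plus a term caused by budget maintenance. It does not say what budget the second phase needs.

The guarantees that we know for this question all approximate $F$ everywhere. For a fixed trade-off parameter $C$, Maurey's argument [6] gives uniform error $\delta$ with $O(\delta^{-2})$ support vectors. Phillips and Tai [7] construct coresets of size $O(\delta^{-1}\sqrt{d\log(1/\delta)})$ and prove that $\Omega(\min\{\sqrt d/\delta,\delta^{-2}\})$ points are necessary. Uniform approximation preserves the topology of superlevel sets up to the same tolerance [8]. For data of bounded diameter, moment matching gives sizes polylogarithmic in $1/\delta$. The rate is known exactly on the line [9], but in $\mathbb R^d$ the exponent grows with $d$ [10]. General bounds on the number of modes of a Gaussian mixture [11, 12] depend on its number of components and do not provide a smaller mixture.

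We show that the clusters are much cheaper to preserve than the function. Assume that $C>\sqrt e$ and that $2\ln C$ is not an integer, and write

$$L=\ln(1/\delta),\qquad k=\min\{d,\lfloor2\ln C\rfloor\}.$$

Our contributions are as follows. All constants depend only on $C$.

- A model with $O(L^{k-1})$ free centres and real coefficients clusters the equilibrium points correctly up to tolerance $\delta$. After one fixed-point step it does the same for every point of the domain. With positive coefficients and training points as centres, $O(dL^{k-1})$ suffice (Theorem 9).
- For $k\ge2$, some datasets require $\Omega(L^{k-1}/(\ln L)^{k+1})$ support vectors to tell which equilibrium points belong to the domain. This holds even if every support vector has its own width (Theorem 12). The exponent $k-1$ is therefore exact.
- In high dimension, no removal or projection strategy comes close. Every model centred on training points needs $\Omega(\min\{d,\delta^{-1/2}\})$ support vectors on a suitable dataset (Theorem 13).
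- Preserving the whole domain up to tolerance $\delta$ can require $\Omega(\min\{d,1/\delta\})$ support vectors, even with free centres (Theorem 14).

Section 2 sets up the problem. Section 3 builds a small model that is very accurate near the equilibrium points, and Section 4 shows that it preserves the clustering assignment. Section 5 gives the lower bounds. All proofs of numbered statements are in the appendix.

## 2. The one-class model and its clusters

After rescaling the data, the Gaussian kernel is $K(y,x)=e^{-|y-x|^2/2}$. Let $H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$ and feature map $\phi(x)=K(\cdot,x)$. Given $x_1,\dots,x_N\in\mathbb R^d$, with repetitions allowed, the large margin one-class support vector machine of [3] minimizes

$$J(F)=\frac12\|F\|^2+\frac CN\sum_{i=1}^N\max\{0,1-F(x_i)\}$$

over $H$. We call the minimizer the *exact solution*. It is characterized by

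$$F=\sum_i\alpha_i\phi(x_i),\qquad 0\le\alpha_i\le\frac CN,\qquad \alpha_i=\frac CN\text{ if }F(x_i)<1,\qquad\alpha_i=0\text{ if }F(x_i)>1.\tag{1}$$

A *model of size $B$* is a function $G=\sum_{j=1}^B\beta_j\phi(z_j)$ with $\beta_j\in\mathbb R$ and centres $z_j\in\mathbb R^d$. Let $\mathcal M$ be the class of models whose coefficients are nonnegative and sum to at most $C$. The exact solution lies in $\mathcal M$. An *equilibrium point* of $F$ is a zero of $\nabla F$. Where $G>0$, the fixed-point step of [3] is the mean shift map

$$P_G(y)=y+\nabla\ln G(y).$$

Two points are *joined in* a set if they lie in one connected component of it. In particular, a point is joined to itself exactly when it belongs to the set. We always mean true connectivity, which the segment test of [1, 3] only approximates.

**Definition.** A model $G$ is *$\delta$-faithful* to $F$ if, for all equilibrium points $y,y'$ of $F$, including $y=y'$,

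$$y,y'\text{ joined in }\{F\ge1\}\ \Longrightarrow\ y,y'\text{ joined in }\{G\ge1\}\ \Longrightarrow\ y,y'\text{ joined in }\{F\ge1-\delta\}.$$

Throughout, $C>\sqrt e$ and $2\ln C\notin\mathbb Z$. The second condition holds for every rational $C>1$. The letter $c$ denotes positive constants that depend only on $C$ and may change between occurrences. We assume $0<\delta\le\delta_0(C)$ for a sufficiently small $\delta_0(C)$.

We use three elementary facts. First, every $E\in H$ satisfies $|E|\le\|E\|$ and $|\nabla E|\le\|E\|$, and extends to an entire function with

$$|E(y+iy')|\le e^{|y'|^2}\|E\|.\tag{2}$$

By Cauchy's estimates, on the *tube* $|y'|\le1$ its derivatives of order at most three are bounded, as multilinear forms, by an absolute multiple of $\|E\|$. Let $\Lambda=\Lambda(C)\ge1$ be such a bound for all $F\in\mathcal M$.

Second, for nonzero $F\in\mathcal M$, put $p_i=\alpha_iK(y,x_i)/F(y)$ and $S=\sum_ip_i(x_i-y)(x_i-y)^{\mathsf T}$. Then

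$$\nabla^2F(y)=F(y)(S-I),\qquad S\succeq0,\qquad\operatorname{tr}S\le2\ln\frac C{F(y)}.\tag{3}$$

The trace bound is Jensen's inequality applied to $\sum_ip_ie^{|x_i-y|^2/2}\le C/F(y)$.

Third, $u=\ln F$ satisfies $\nabla^2u\succeq-I$, because $u+|y|^2/2$ is convex. Hence

$$u(z)\ge u(y)+\langle\nabla u(y),z-y\rangle-\tfrac12|z-y|^2.\tag{4}$$

It follows that $u\ge u(y)$ on the segment from $y$ to $P_F(y)$, and that $u(P_F(y))\ge u(y)+\frac12|\nabla u(y)|^2$. This is the familiar ascent property of mean shift [13].

## 3. Budgeted approximation near the equilibrium points

A fixed-point step gains an amount proportional to $|\nabla F|^2$. A budgeted model can therefore afford a small multiple of this as error, and needs accuracy $\delta$ only where the gradient nearly vanishes.

### 3.1. Rounding the coefficients

The first lemma combines the conclusions of Maurey's lemma [6] and Carathéodory's theorem.

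**Lemma 1.** *Let $F\in\mathcal M$, let $\eta>0$, and fix $q\ge0$ linear functionals on $H$. Some $G\in\mathcal M$ agrees with $F$ on these functionals, satisfies $\|G-F\|\le\eta$, and has at most $2C^2/\eta^2+2q+2$ centres, all taken from those of $F$.*

### 3.2. Geometry of the equilibrium points

Let $k_0=\lfloor2\ln C\rfloor$. Fix $\tau\in(0,1)$ with $2\ln(C/\tau)<k_0+1$, and put

$$\kappa=\tau\Big(1-\frac{2\ln(C/\tau)}{k_0+1}\Big),\qquad\rho=\frac\kappa{4\Lambda},\qquad r=\rho^2.$$

If $F(y_0)\ge\tau$, then by (3) there is a $k$-dimensional subspace $U$ such that

$$\nabla^2F(y_0)\preceq-\kappa I\quad\text{as a quadratic form on }W=U^\perp.\tag{5}$$

Lemmas 2 and 3 place the high near-equilibrium points close to a bounded number of analytic patches of dimension $k$. Lemma 3 is a quantitative Lyapunov–Schmidt reduction.

**Lemma 2.** *For $F\in\mathcal M$ and $0<\zeta\le\tau/4$, the set $\{F\ge\tau/2,\ |\nabla F|\le\zeta\}$ is covered by balls of radius $9\zeta/\tau$ whose number is bounded in terms of $C$ and $\zeta$ alone.*

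**Lemma 3.** *Let $F\in\mathcal M$, $F(y_0)\ge\tau$ and $|\nabla F(y_0)|\le\kappa\rho/4$, and let $U,W$ satisfy (5). There is a holomorphic map $\Gamma(s)=y_0+s+g(s)$, defined for $s\in U_{\mathbb C}$ with $|s|<r$, such that $g(s)\in W_{\mathbb C}$, $|g(s)|\le\rho$, and $g(s)$ is real for real $s$. For real $y=y_0+s+w$ with $s\in U$, $w\in W$, $|s|<r$ and $|w|\le\rho$,*

$$|y-\Gamma(s)|\le\frac2\kappa|\nabla F(y)|,\qquad F(y)\le F(\Gamma(s))-\frac\kappa4|y-\Gamma(s)|^2.\tag{6}$$

We call $\Gamma$ a *patch* of $F$. The exponent drops from $k$ to $k-1$ because a patch cannot consist entirely of equilibrium points. Such a patch would continue to a closed $k$-manifold of local maxima, and Lemma 4 forbids this. Its proof follows the Morse-theoretic pattern of Andreotti and Frankel [14].

**Lemma 4.** *Let $F\in\mathcal M$ be a model in any finite dimension. If $t>0$ and $2\ln(C/t)<k_0+1$, then $H_{k_0}(\{F>t\};\mathbb Z_2)=0$.*

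**Lemma 5.** *There is $\sigma=\sigma(C)>0$ such that every patch of every $F\in\mathcal M$ has $|\nabla F(\Gamma(s))|\ge\sigma$ for some real $s$ with $|s|\le r/2$.*

### 3.3. Approximation analysis

Lemma 6 is a uniform form of Weierstrass division. Lemma 7 replaces its functionals by point evaluations, using the rectangular maximum-volume principle [15]. The same square-root loss appears in the sampling projections of [16].

**Lemma 6.** *Let $h$ be holomorphic on $\mathbb B=\{s\in\mathbb C^k:|s|<r\}$, with $|h|\le\Lambda^2$ and $\max_{|s|\le r/2}|h|\ge\sigma^2$. There are at most $cL^{k-1}$ linear functionals on the bounded holomorphic functions on $\mathbb B$ such that every $\psi$ in their common kernel satisfies*

$$|\psi(s)|\le c\,(\delta+|h(s)|)\sup_{\mathbb B}|\psi|\qquad\text{for }|s|\le r/2.$$

**Lemma 7.** *For each $F\in\mathcal M$ there are at most $cL^{k-1}$ nodes in $\mathbb R^d$ with the following property. If $E\in H$ and $\nabla E$ vanish at all the nodes, then on $\{F\ge\tau\}$,*

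$$|E|\le cL^{(k-1)/2}\|E\|\,(\delta+|\nabla F|^2),\qquad|\nabla E|\le cL^{(k-1)/2}\|E\|\,(\delta+|\nabla F|).$$

**Theorem 8.** *Let $F\in\mathcal M$ and $0<\eta\le1$. There is a model $G$ of size at most $c\eta^{-2}L^{k-1}$ such that $\|G-F\|\le\eta$ and*

$$|G-F|\le\eta(\delta+|\nabla F|^2),\qquad|\nabla G-\nabla F|\le\eta(\delta+|\nabla F|)\qquad\text{on }\{F\ge\tau\}.\tag{7}$$

*The same bounds hold for some $G\in\mathcal M$ with at most $c(\eta^{-2}+d)L^{k-1}$ centres, all taken from those of $F$.*

Each node imposes $d+1$ conditions. A pair of free centres per node suffices to meet them, which is why the first bound has no factor $d$.

## 4. Clustering assignment

**Theorem 9.** *Every $F\in\mathcal M$, and in particular every exact solution, has a $\delta$-faithful model of size at most $cL^{k-1}$. It also has one of size at most $cdL^{k-1}$ with positive coefficients and centres among those of $F$. For either model $G$ and all $x,x'\in\{F\ge1\}$,*

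$$x,x'\text{ joined in }\{F\ge1\}\ \Longrightarrow\ P_G(x),P_G(x')\text{ joined in }\{G\ge1\}\ \Longrightarrow\ x,x'\text{ joined in }\{F\ge1-\delta\}.\tag{8}$$

Suppose that no two clusters merge when the threshold is lowered from $1$ to $1-\delta$. Then (8) says that one fixed-point step of the budgeted model recovers the exact clustering of all samples in the domain, including those on its boundary.

## 5. Lower bounds

### 5.1. Arbitrary support vectors

We start from a measure whose kernel expansion is maximal on a whole sphere. We then perturb it so that many prescribed points of the sphere become local maxima, each independently above or below the threshold.

The prescribed points lie in a lattice, so the values of a model there are polynomial in suitable parameters. This device is due to Bartlett and Williamson [17]. The lattice points are built from rotations of CORDIC type [18]. In Lemmas 10 and 11 the constants may also depend on the radii involved, which will be fixed in terms of $C$ and $k$.

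**Lemma 10.** *Let $k\ge2$, $R_0>0$, and let $D\ge2$ be an integer. There are an integer $Q$ with $\ln Q\le c\ln^2D$ and $n=D^{k-1}$ points $y_1,\dots,y_n\in(R_0/Q)\mathbb Z_{\ge0}^k$ of norm $R_0$ with the following property. For each $i$, some polynomial $\ell_i$ of degree less than $kD$ equals $1$ at $y_i$, vanishes at the other $y_j$, and has coefficients of total absolute value at most $D^{cD}$.*

**Lemma 11.** *Let $\mu$ be the uniform probability measure on a shell $\Sigma=\{R\le|x|\le R'\}\subset\mathbb R^k$ with $R<R'$. For large $D$ and each $b\in\{\pm1\}^n$, there is a continuous $q_b$ on $\Sigma$ with $|q_b|\le D^{cD}$ such that $E_b=\int\phi(x)q_b(x)\,d\mu(x)$ satisfies*

$$E_b(y_i)=b_i,\qquad\nabla E_b(y_i)=0,\qquad\nabla^2E_b(y_i)=-I\qquad(1\le i\le n).$$

**Theorem 12.** *If $k\ge2$, there is a dataset in $\mathbb R^d$ for which every model that is $\delta$-faithful to the exact solution has size at least $cL^{k-1}/(\ln L)^{k+1}$. This remains true if each term may have its own width, and if faithfulness is required only at nondegenerate local maxima.*

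The proof uses the case $y=y'$ of the definition: the model must know which local maxima lie in a cluster and which are outliers. The hard datasets in this section have a large fraction of outliers.

By Theorems 9 and 12, the optimal worst-case budget is $L^{k-1+o(1)}$. For $k=1$ it is bounded independently of $\delta$. The values above $1$ in the parameter grid of [3] are $C=2,8,32$, and for $d\ge6$ their exponents are $0$, $3$ and $5$.

### 5.2. Training points as support vectors

**Theorem 13.** *For $d\ge3$ there is a dataset in $\mathbb R^d$ containing two equilibrium points of its exact solution $F$ that lie in $\{F>1\}$ and are not joined in $\{F\ge1-\delta\}$, with the following property. Any model $G$ centred on training points that puts them in two different components of $\{G\ge1\}$ has size at least $c\min\{d,\delta^{-1/2}\}$.*

The coefficients here are arbitrary real numbers. The theorem therefore covers removal and both projection strategies of [3], as well as full projection. For $\sqrt e<C<e$ and $d\le\delta^{-1/2}$, Theorems 9 and 13 show that the optimal budget is $\Theta(d)$ with training points as centres, and $\Theta(1)$ with free centres.

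### 5.3. The whole domain of novelty

**Theorem 14.** *There is a dataset in $\mathbb R^d$, with exact solution $F$, for which every model satisfying $\{F\ge1\}\subseteq\{G\ge1\}\subseteq\{F\ge1-\delta\}$ has size at least $c\min\{d,1/\delta\}$.*

By strong convexity, $J(G)-J(F)\le\delta^2/8$ implies $|G-F|\le\delta/2$. The model $G/(1-\delta/2)$ then satisfies the inclusions above. So in high dimension, certifying the clusters through such an objective gap or uniform error takes a budget polynomial in $1/\delta$.

## 6. Conclusion

For fixed $C>\sqrt e$ with $2\ln C\notin\mathbb Z$, the worst-case budget of a $\delta$-faithful model is a power of $\ln(1/\delta)$ with exponent $\min\{d,\lfloor2\ln C\rfloor\}-1$, up to powers of $\ln\ln(1/\delta)$. In high dimension this is exponentially smaller than what removal and projection can achieve. We have not determined the power of $\ln\ln(1/\delta)$, or whether positive coefficients attain the same exponent uniformly in $d$. An efficient construction with explicit constants also remains open.

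## Appendix A. Proofs regarding the upper bound

**Proof of Lemma 1**

Put $\beta=\eta^2/(2C)$ and write $\alpha_i=\beta(m_i+z_i^0)$, with integers $m_i\ge0$ and $z_i^0\in[0,1)$. Consider the polytope of those $z\in[0,1]^N$ for which $G_z=\beta\sum_i(m_i+z_i)\phi(x_i)$ has the same coefficient sum as $F$ and agrees with $F$ on the $q$ functionals. On this polytope, let $z$ minimize

$$\|G_z-F\|^2+2\beta^2\sum_iz_i(1-z_i).$$

Comparison with $z^0$ gives $\|G_z-F\|^2\le2\beta^2\sum_iz_i^0\le2\beta C=\eta^2$.

Suppose that $f$ coordinates of $z$ lie in $(0,1)$, and let $M$ be the kernel matrix of the corresponding centres. By minimality, $M-2I$ is positive semidefinite on a subspace of codimension at most $q+1$. So $M$ has at least $f-q-1$ eigenvalues that are at least $2$. Since $M\succeq0$ and $\operatorname{tr}M=f$, we get $f\le2q+2$. Every other nonzero coefficient of $G_z$ is at least $\beta$, so there are at most $C/\beta$ of them. ∎

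**Proof of Lemma 2**

Lemma 1 gives $G\in\mathcal M$ with at most $2C^2/\zeta^2+2$ centres and $\|G-F\|\le\zeta$. At a point $y$ of the set, $G(y)\ge\tau/4$ and $|\nabla G(y)|\le2\zeta$. Hence $|P_G(y)-y|\le8\zeta/\tau\le2$, and $y$ is within $\sqrt{2\ln(4C/\tau)}$ of a centre of $G$.

The point $P_G(y)$ thus lies in the span of the centres, within a bounded distance of one of them. All such points are covered by balls of radius $\zeta/\tau$ whose number depends only on $C$ and $\zeta$. Enlarge each radius by $8\zeta/\tau$. ∎

**Proof of Lemma 3**

Let $\pi_W$ be the orthogonal projection on $W$, and let $A=\pi_W\nabla^2F(y_0)|_W$. By (5), $A^{-1}$ has norm at most $1/\kappa$. For complex $|s|<r$ and $|w|\le\rho$, define

$$T_s(w)=w-A^{-1}\pi_W\nabla F(y_0+s+w).$$

The derivative of $T_s$ has norm at most $2\rho\Lambda/\kappa=1/2$. Also $|T_s(0)|\le(\kappa\rho/4+\Lambda r)/\kappa=\rho/2$. So $T_s$ is a contraction of the closed ball of radius $\rho$. Its fixed point $g(s)$ is the uniform limit of the iterates of $0$, and is therefore holomorphic, and real for real $s$.

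The first inequality in (6) follows from $|w-g(s)|\le2|w-T_s(w)|$. For the second, $\pi_W\nabla F(\Gamma(s))=0$, and at the real points considered the Hessian on $W$ is at most $-\kappa+2\rho\Lambda=-\kappa/2$. ∎

The proofs of Lemmas 2 and 3 also work on $\ell^2$. The latter uses only analyticity, the derivative bound $\Lambda$, the bound on $|\nabla F(y_0)|$, and (5).

**Proof of Lemma 4**

Let $A=\sum_i\alpha_i$. A cycle in $\{F>t\}$ has compact support. By Sard's theorem it lies in $\Omega=\{F\ge t'\}$ for some regular value $t'\in(t,A)$. It suffices to prove that $H_{k_0}(\Omega)=0$.

Put $F_\theta(y)=\sum_i\alpha_ie^{-|y-x_i|^2/(2\theta)}$. If $F(y)\le t'$, then $F_\theta(y)$ has positive derivative in $\theta$ and tends to $A$ as $\theta\to\infty$. So there is a unique $\theta(y)\ge1$ with $F_{\theta(y)}(y)=t'$. The function $\theta$ is smooth and proper on $\{F\le t'\}$. It equals $1$ exactly on $\partial\Omega$ and has no critical point there.

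At a critical point of $\theta$ we have $\nabla^2\theta=-\nabla_y^2F_\theta/\partial_\theta F_\theta$. Apply (3) after rescaling space by $\sqrt\theta$. Since $\operatorname{tr}S<k_0+1$, all but at most $k_0$ eigenvalues of $\nabla^2\theta$ are strictly positive.

Let $b>1$ be a regular value of $\theta$. On the compact set $\{1\le\theta\le b\}$, make $\theta$ a Morse function by a $C^2$-small perturbation supported away from the boundary. All its critical points then have index at most $k_0$. Up to homotopy, $\Omega_b=\{F_b\ge t'\}$ is therefore obtained from $\Omega$ by attaching cells of dimension at most $k_0$. Thus $H_{k_0+1}(\Omega_b,\Omega)=0$, and $H_{k_0}(\Omega)\to H_{k_0}(\Omega_b)$ is injective.

For large $b$, the set $\Omega_b$ contains a ball that contains $\Omega$. Since $k_0\ge1$, the map is then zero. ∎

**Proof of Lemma 5**

Suppose that there are $F_j\in\mathcal M$ on $\mathbb R^{d_j}$, with patches $\Gamma_j$ based at $0$, such that $\nabla F_j(\Gamma_j(s))\to0$ uniformly for real $|s|\le r/2$. After passing to a subsequence, either $d_j=d$ is constant or $d_j\to\infty$, and $k$ is constant. In the first case let $X=\mathbb R^d$. In the second let $X=\ell^2$ and extend $F_j$ by its kernel expansion. The extension preserves (5), because $\tau\ge\kappa$, and it leaves the patch unchanged.

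*Step 1: a limit.* Lemma 1 gives $F_{j,i}\in\mathcal M$ with $\|F_{j,i}-F_j\|\le1/i$ and at most $m_i=\lceil2C^2i^2\rceil+2$ centres. Choose orthonormal coordinates, depending on $j$, so that $U$ is spanned by the first $k$ basis vectors and, for each $i\le j$, the centres of $F_{j,i}$ lie in the span of the first $k+m_1+\dots+m_i$.

Along a diagonal subsequence, for each fixed $i$ all coefficients converge, and each centre converges or tends to infinity. So $F_{j,i}$ converges uniformly on bounded subsets of $X_{\mathbb C}$. By (2), $F_j$ is uniformly Cauchy on those sets. It therefore converges there, with all derivatives, to an entire function $F_\infty$.

The bound $\Lambda$ passes to the limit. So does (3) wherever $F_\infty>0$, since the trace of positive operators is lower semicontinuous. Hence Lemma 3 applies to $F_\infty$. Let $\Gamma_\infty$ be its patch at $0$ for the subspace $U$. By (6),

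$$|\Gamma_j(s)-\Gamma_\infty(s)|\le\tfrac2\kappa|\nabla F_\infty(\Gamma_j(s))|\to0\qquad\text{for real }|s|\le r/2.$$

Thus $\nabla F_\infty$ vanishes on this part of $\Gamma_\infty$. The function $F_\infty$ takes a constant value $t$ there, and $t\ge F_\infty(0)\ge\tau$ by (6).

*Step 2: a closed manifold of maxima.* Let $Z=\{F_\infty=t,\ \nabla F_\infty=0\}$. For each $\zeta$, every finite subset of $Z$ lies in the set of Lemma 2 for $F_j$ once $j$ is large. So $Z$ is totally bounded. It is also closed, and hence compact. Let $M$ be the closure of the union of all $k$-dimensional smooth submanifolds contained in $Z$. It is compact, and nonempty by Step 1.

Take $y\in M$ and apply Lemma 3 at $y$, obtaining a patch $\Gamma$ with $\Gamma(0)=y$. By (6), the open box $|s|<r$, $|w|<\rho$ meets $Z$ only within the real patch. The box contains a piece of a $k$-dimensional submanifold of $Z$, and this piece is open in the patch by invariance of domain. So the analytic map $\nabla F_\infty\circ\Gamma$ vanishes on an open set, and hence identically. The whole real patch therefore lies in $M$.

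It follows that $M$ is a compact smooth $k$-manifold without boundary. By (6),

$$F_\infty\le t-\tfrac\kappa4\operatorname{dist}(\cdot,M)^2\quad\text{near }M.\tag{9}$$

If $X=\mathbb R^k$, then $M$ is nonempty, open and compact, which is impossible. In all other cases $k=k_0$.

*Step 3: contradiction.* By the tubular neighbourhood theorem, there is $\varepsilon>0$ such that $T=\{\operatorname{dist}(\cdot,M)\le\varepsilon\}$ retracts onto $M$ and (9) holds on $T$. Choose $t'>0$ with $t-\kappa\varepsilon^2/4<t'<t$ and $2\ln(C/t')<k_0+1$.

Since $M$ is compact, there is an orthogonal projection $\pi$ onto a finite-dimensional subspace $V$ that moves the points of $M$ by less than $\varepsilon$ and has $F_\infty>t'$ on $\pi M$. For large $j$, we have $F_j>t'$ on $\pi M$ and $F_j<t'$ on $\partial T$.

The restriction of $F_j$ to $V$ belongs to $\mathcal M$, because $K(y,x)=e^{-|x-\pi x|^2/2}K(y,\pi x)$ for $y\in V$. The set $O=\{F_j>t'\}\cap V\cap T$ is open and closed in $\{F_j>t'\}\cap V$. Lemma 4 therefore gives $H_k(O;\mathbb Z_2)=0$.

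However, the composition $M\to O\to M$ of $\pi$ with the retraction is homotopic to the identity, since the segments $[y,\pi y]$ lie in $T$. This contradicts $H_k(M;\mathbb Z_2)\ne0$. ∎

**Proof of Lemma 6**

By Montel's theorem, the pairs $(h_0,s_0)$ with $h_0$ as in the lemma and $|s_0|\le r/2$ form a compact set. It therefore suffices to prove the claim for $h$ near $h_0$ and $s$ near $s_0$. We can then take a finite cover and pool the functionals.

Choose coordinates $(s',z)\in\mathbb C^{k-1}\times\mathbb C$ centred at $s_0$ with $h_0(0,\cdot)\not\equiv0$. Choose $a,b,\varepsilon>0$ so that the polydisc $\{|s'|_\infty\le a,\ |z|\le b\}$ lies in $\mathbb B$, and $|h_0|\ge2\varepsilon$ on its part with $|z|\ge b/2$. Suppose that $|h-h_0|<\varepsilon$ on the polydisc. By the argument principle, the number $\nu$ of zeros of $h(s',\cdot)$ in $|z|<b/2$ does not depend on $s'$ or $h$. Define

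$$m_j(s')=\oint_{|\xi|=b}\xi^j\frac{\psi(s',\xi)}{h(s',\xi)}\,d\xi\qquad(0\le j<\nu).$$

These functions are holomorphic and bounded by $c\sup|\psi|$. Take as functionals their Taylor coefficients of degree less than $2L$. There are at most $\nu(2L+1)^{k-1}$ of them. If they vanish, the Schwarz lemma gives $|m_j(s')|\le c\delta\sup|\psi|$ for $|s'|_\infty\le a/2$.

Fix such an $s'$ and omit it from the notation. Let $p$ be the monic polynomial whose roots are the $\nu$ zeros of $h$. Cauchy's formula for the holomorphic function $\psi p/h$ gives, for $|z|\le b/2$,

$$\psi(z)=\frac{h(z)}{2\pi i}\oint\frac{\psi(\xi)}{h(\xi)}\frac{d\xi}{\xi-z}+\frac{h(z)}{2\pi i\,p(z)}\oint\frac{\psi(\xi)}{h(\xi)}\,\frac{p(\xi)-p(z)}{\xi-z}\,d\xi.$$

The first term is at most $c|h(z)|\sup|\psi|$ in modulus. In the second, $|h/p|\le\Lambda^2(2/b)^\nu$ by the maximum principle, and the integral is a combination of $m_0,\dots,m_{\nu-1}$ with bounded coefficients. So the second term is at most $c\delta\sup|\psi|$. ∎

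**Proof of Lemma 7**

Let $\zeta=\min\{\kappa\rho/4,\ \tau r/36\}$ and $Z=\{F\ge\tau,\ |\nabla F|\le\zeta\}$. On $\{F\ge\tau\}\setminus Z$ the claim follows from $|E|,|\nabla E|\le\|E\|$.

By Lemma 2, at most $c$ balls of radius $r/2$ centred in $Z$ cover $Z$. Take a patch $\Gamma$ at each centre. By Lemma 5, there is a real unit vector $v$ for which $h(s)=(\partial_vF(\Gamma(s)))^2$ satisfies the hypotheses of Lemma 6. Let $\xi$ range over the pairs formed by one of these patches and a real $s$ with $|s|\le r/2$. Write $y_\xi=\Gamma(s)$ and $\omega_\xi=\delta+h(s)$.

*Step 1: a finite-dimensional representation.* Let $\mathcal A$ be the real span of $H$ and the first derivatives of its members, with the supremum norm $\|\cdot\|_\infty$ over the tube. Apply the functionals of Lemma 6 to $\psi\circ\Gamma$ on each patch, and take real and imaginary parts. This gives a linear map $\lambda:\mathcal A\to\mathbb R^m$ with $m\le cL^{k-1}$, which we may take to be onto. On its kernel, $|\psi(y_\xi)|\le c\,\omega_\xi\|\psi\|_\infty$. By the Hahn–Banach theorem there are vectors $a_\xi\in\mathbb R^m$ with

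$$\big|\psi(y_\xi)/\omega_\xi-\langle a_\xi,\lambda\psi\rangle\big|\le c\|\psi\|_\infty\qquad\text{for all }\psi\in\mathcal A.\tag{10}$$

These vectors form a bounded set, because $\lambda$ is onto and $\omega_\xi\ge\delta$.

*Step 2: the nodes.* Work in the span of the $a_\xi$. If it is zero, (10) gives (11) below with no nodes. Otherwise choose $\xi_1,\dots,\xi_{2m}$, with repetitions allowed, so that the determinant of $M=\sum_ia_{\xi_i}a_{\xi_i}^{\mathsf T}$ is at least half its supremum. The nodes are the points $y_{\xi_i}$.

Fix $\xi$ and let $M'=M+a_\xi a_\xi^{\mathsf T}$. Deleting one summand $aa^{\mathsf T}$ from $M'$ multiplies its determinant by $1-a^{\mathsf T}M'^{-1}a$. The $2m+1$ numbers $a^{\mathsf T}M'^{-1}a$ sum to at most $m$, so some deletion keeps at least half of $\det M'$. Hence $\det M'\le4\det M$, which means that $a_\xi^{\mathsf T}M^{-1}a_\xi\le3$.

With $t_i=a_{\xi_i}^{\mathsf T}M^{-1}a_\xi$, we thus have $a_\xi=\sum_it_ia_{\xi_i}$ and $\sum_it_i^2\le3$. If $\psi$ vanishes at the nodes, applying (10) at $\xi$ and at each $\xi_i$ gives

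$$|\psi(y_\xi)|\le c\,(1+\sqrt{6m})\,\omega_\xi\|\psi\|_\infty.\tag{11}$$

*Step 3: leaving the patches.* Let $y\in Z$. By (6), there is $\xi$ with $|y-y_\xi|\le c|\nabla F(y)|$. Then $\omega_\xi\le\delta+|\nabla F(y_\xi)|^2\le\delta+c|\nabla F(y)|^2$. Applying (11) to $E$ and to each of its unit directional derivatives gives

$$|E(y_\xi)|+|\nabla E(y_\xi)|\le cL^{(k-1)/2}\|E\|\,(\delta+|\nabla F(y)|^2).$$

The Hessian of $E$ has norm at most $c\|E\|$, and $|\nabla F|\le C$. Taylor's theorem at $y_\xi$ now gives both claims. ∎

**Proof of Theorem 8**

Take the nodes $y_1,\dots,y_n$ and the constant $c\ge1$ of Lemma 7. Put $\eta'=\eta/(2cL^{(k-1)/2})$.

For the second assertion, apply Lemma 1 with accuracy $\eta'$ to the $n(d+1)$ values and partial derivatives at the nodes. Lemma 7 with $E=G-F$ gives (7).

For the first assertion, apply Lemma 1 with accuracy $\eta'$ and $q=0$. This gives $G_1$ of size at most $c\eta^{-2}L^{k-1}$. Let $\Pi$ be the orthogonal projection of $H$ onto the span of all $\phi(y_i)$ and $\partial_v\phi(y_i)$ with $v\in\mathbb R^d$. Put $G_2=G_1+\Pi(F-G_1)$.

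The difference $G_2-F$ has norm at most $\eta'$ and is orthogonal to that span. It therefore vanishes with its gradient at the nodes. By Lemma 7, $G_2$ satisfies (7) with $\eta/2$ in place of $\eta$.

Since $\partial_v\phi$ is linear in $v$, there are numbers $a_i$ and vectors $v_i$ with

$$G_2-G_1=\sum_{i=1}^n\big(a_i\phi(y_i)+\partial_{v_i}\phi(y_i)\big).$$

Replace each derivative by $(\phi(y_i+tv_i)-\phi(y_i))/t$. For small $t$, this gives a model $G$ with $\|G-G_2\|\le\eta\delta/2$ and at most $2n$ more centres than $G_1$. It satisfies all the required bounds. ∎

**Proof of Theorem 9**

Let $G_0$ be either model of Theorem 8, for a small $\eta=\eta(C)$. On $\{F\ge\tau\}$ we have $F\le C$ and $G_0\ge\tau/2$. Put $u=\ln F$ and $v=\ln G_0$. By (7) and $\|G_0-F\|\le\eta$, we can choose $\eta$ so that on this set

$$|u-v|\le\tfrac1{16}(\delta+|\nabla u|^2),\qquad|\nabla u-\nabla v|\le\tfrac14(\delta+|\nabla u|),\qquad\nabla^2v\succeq-\tfrac32I.\tag{12}$$

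The second inequality gives $|\nabla u|^2\le4|\nabla v|^2+\delta$, and hence $|u-v|\le\delta/8+|\nabla v|^2/4$. Set $G=e^{\delta/2}G_0$. For small $\eta$ and $\delta$ we have $\{G\ge1\}\subseteq\{F\ge\tau\}$ and $1-\delta\ge\tau$.

Let $F(x)\ge1$ and $z=x+t\nabla v(x)$ with $0\le t\le1$. By (4) and (12),

$$u(z)\ge u(x)+\tfrac t2\big(|\nabla u(x)|^2-|\nabla u(x)-\nabla v(x)|^2\big)\ge-\delta.$$

So the segment from $x$ to $P_G(x)$ lies in $\{F\ge1-\delta\}$. The Hessian bound in (12) applies along it and gives

$$v(z)\ge v(x)+\tfrac t4|\nabla v(x)|^2.\tag{13}$$

In particular, $v(P_G(x))\ge u(x)-\delta/8$. Thus $P_G$ maps $\{F\ge1\}$ continuously into $\{G\ge1\}$. This proves the first implication in (8).

If $G(y)\ge1$, then $u(P_F(y))\ge u(y)+\frac12|\nabla u(y)|^2\ge v(y)-\delta/16\ge-\delta$. Thus $P_F$ maps $\{G\ge1\}$ continuously into $\{F\ge1-\delta\}$. For $F(x)\ge1$, the polygonal path through $x$, $P_G(x)$ and $P_F(P_G(x))$ stays in $\{F\ge1-\delta\}$. These two facts prove the second implication in (8).

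Finally, let $y$ be an equilibrium point of $F$. If $F(y)\ge1$, then $v(y)\ge-\delta/16$, and by (13) the points $y$ and $P_G(y)$ are joined in $\{G\ge1\}$. Together with (8), this gives the first implication in the definition of faithfulness. The second follows by applying $P_F$, which fixes the equilibrium points. ∎

## Appendix B. Proofs regarding the lower bounds

**Proof of Lemma 10**

Let $m=\lceil\log_2(8D)\rceil$ and $\theta_j=2\arctan2^{-j}$ for $1\le j\le m$. Since $e^{i\theta_j}=(2^j+i)^2/(4^j+1)$, the sine and cosine of every subset sum of the $\theta_j$ lie in $Q_0^{-1}\mathbb Z$, where $Q_0=\prod_j(4^j+1)$.

We have $2\theta_1>1$ and $\theta_j\le2\theta_{j+1}$. Starting from a target in $[0,1]$, subtract $\theta_1,\theta_2,\dots$ in turn whenever the result is nonnegative. By induction, the remainder after step $j$ is at most $\theta_j$. At the end it is at most $1/(4D)$. The targets $\frac12+\frac l{2D}$, for $1\le l\le D$, thus yield a set $\Theta\subset[\frac12,1]$ of $D$ subset sums at mutual distance at least $1/(4D)$.

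For $\vartheta\in\Theta^{k-1}$, take the point

$$R_0(\cos\vartheta_1,\ \sin\vartheta_1\cos\vartheta_2,\ \dots,\ \sin\vartheta_1\cdots\sin\vartheta_{k-1}),$$

and put $Q=Q_0^{k-1}$. Writing $y^{(l)}$ for the $l$th coordinate, define

$$\ell_\vartheta(y)=\prod_{l=1}^{k-1}\ \prod_{\theta\in\Theta\setminus\{\vartheta_l\}}\frac{y^{(l)}/(R_0\sin\vartheta_1\cdots\sin\vartheta_{l-1})-\cos\theta}{\cos\vartheta_l-\cos\theta}.$$

This equals $1$ at the point of $\vartheta$. At the point of another tuple, one factor vanishes, with $l$ the first index where the tuples differ. There are fewer than $kD$ factors, and each has coefficients of total absolute value at most $cD$. ∎

**Proof of Lemma 11**

Let $\mathcal Jf$ be the list of all partial derivatives of $f$ of order at most two at the points $y_i$, with the maximum norm. Consider a list $w$ of norm at most one.

Put $p=\sum_i\ell_i^3p_i$, where $p_i$ is the quadratic polynomial for which $\ell_i^3p_i$ has the derivatives prescribed by $w$ at $y_i$. Then $\mathcal Jp=w$ and $\deg p\le3kD$. The coefficients of $p$, and hence the numbers $\partial^\beta p(0)$, have total absolute value at most $D^{c_1D}$ for a constant $c_1$.

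Let $D'=aD$, where $a$ is a fixed integer exceeding $3k$ and $c_1+1$. The Gram matrix in $L^2(\mu)$ of the monomials of degree at most $D'$ has least eigenvalue at least $e^{-cD'}$. Indeed, $\Sigma$ contains a cube, and the normalized Legendre polynomials of that cube have coefficients at most exponential in their degree. So there is a polynomial $q$ of degree at most $D'$, linear in $w$, with

$$\int x^\beta q\,d\mu=\partial^\beta p(0)\quad(|\beta|\le D'),\qquad\sup_\Sigma|q|\le e^{cD'}D^{c_1D}.$$

The function $Z_q(y)=\int e^{\langle x,y\rangle}q(x)\,d\mu(x)$ has $p$ as its Taylor polynomial of degree $D'$. Bounding the tail of the exponential series gives

$$\|\mathcal JZ_q-w\|_\infty\le e^{cD'}D^{c_1D}/D'!\le\tfrac12$$

for large $D$, since $D'!\ge D^{aD}$. The linear map $w\mapsto\mathcal JZ_q$ therefore has an inverse of norm at most two. Hence every list of norm at most $c$ equals $\mathcal JZ_q$ for some $q$ with $\sup_\Sigma|q|\le D^{cD}$.

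Prescribe at $y_i$ the derivatives of $e^{|y|^2/2}(b_i-|y-y_i|^2/2)$, and put $q_b(x)=e^{|x|^2/2}q(x)$. Then $E_b(y)=e^{-|y|^2/2}Z_q(y)$ has the required derivatives. ∎

**Proof of Theorem 12**

We use two published results.

- *Averaging sets* [19]. Consider a Borel probability measure of full support on a compact path-connected metric space, and finitely many continuous functions on that space. There is a finite list of points on which the average of each function equals its integral.
- *Sign patterns* [20, 21]. A family of $n$ real polynomials of degree at most $\Delta$ in $p\le n$ variables has at most $(8e\Delta n/p)^p$ sign patterns in $\{-,0,+\}^n$.

*Step 1: a sphere of maxima.* Since $k<2\ln C$, we can choose $\sqrt k<R<R'<\sqrt{2\ln C}$ with $R'\tanh(R'^2)<R$. Let $\Sigma$ and $\mu$ be as in Lemma 11, and let $\Phi=\int\phi(x)\,d\mu(x)$ on $\mathbb R^k$.

The function $\Phi$ is radial and tends to zero at infinity. Its Hessian at the origin is $\int K(0,x)(|x|^2/k-1)\,d\mu\cdot I\succ0$. So it attains its maximum on a sphere of some radius $R_0>0$.

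Pairing $x$ with $-x$ shows that $|P_\Phi(y)|\le R'\tanh(R'|y|)<R$ for $y\in\Sigma$. Hence no point of $\Sigma$ is an equilibrium point of $\Phi$. Put $A=1/\max\Phi$, so that $A\le e^{R'^2/2}<C$. Then $A\Phi$ has maximum $1$, and $A\Phi\le1-\chi$ on $\Sigma$ for some constant $\chi>0$.

*Step 2: perturbation.* Let $D=\lfloor c_2L/\ln L\rfloor$, with $c_2>0$ so small that the functions of Lemma 11 satisfy $3\delta|q_b|\le\frac12\min\{A,C-A,\chi\}$. For $b\in\{\pm1\}^n$ with $b_1=1$, the measure $\mu_b=(A+3\delta q_b)\mu$ is positive, has full support in $\Sigma$, and has mass $A_b<C$.

Its kernel expansion $A\Phi+3\delta E_b$ is at most $1-\chi/2$ on $\Sigma$. It has a nondegenerate local maximum of height $1+3\delta b_i$ at each $y_i$.

*Step 3: a dataset.* Apply the averaging theorem to $\mu_b/A_b$. As functions of $x$, use the derivatives of order at most two of $K(\cdot,x)$ at the $y_i$, and its values on a finite $\chi/(4C)$-net of $\Sigma$. We obtain $x_1,\dots,x_m\in\Sigma$ such that $\frac{A_b}m\sum_j\phi(x_j)$ has the same nondegenerate local maxima at the $y_i$, with the same heights. This function is $C$-Lipschitz, so it is at most $1-\chi/4$ on $\Sigma$.

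For a rational $\lambda\in(0,1)$ close enough to $A_b/C$, the function $F=\frac{C\lambda}m\sum_j\phi(x_j)$ satisfies

$$F<1\text{ on }\Sigma,\qquad F(y_i)>1\text{ if }b_i=1,\qquad F(y_i)<1-\delta\text{ if }b_i=-1.$$

Choose $N$ with $\lambda N/m$ an integer. Take $\lambda N/m$ copies of each $x_j$, and place the remaining $(1-\lambda)N$ samples at points $y_i$ with $b_i=1$. By (1), $F$ is the exact solution. Embedding $\mathbb R^k$ in $\mathbb R^d$ multiplies $F$ by a Gaussian in the new coordinates, so the $y_i$ remain nondegenerate local maxima.

*Step 4: counting.* Suppose that each of these $2^{n-1}$ datasets has a faithful model

$$G(y)=\sum_{j=1}^B\beta_je^{-\gamma_j|y-z_j|^2}.$$

Then $G(y_i)\ge1$ exactly when $b_i=1$. Write $y_i=(R_0/Q)(a_{i1},\dots,a_{ik})$. Since $|y_i|=R_0$,

$$G(y_i)=\sum_{j=1}^B\beta_j'\prod_{l=1}^k\xi_{jl}^{a_{il}},\qquad\beta_j'=\beta_je^{-\gamma_j(R_0^2+|z_j|^2)},\qquad\xi_{jl}=e^{2\gamma_jR_0z_j^{(l)}/Q}.$$

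So the $n$ quantities $G(y_i)-1$ are polynomials of degree at most $kQ+1$ in $(k+1)B$ variables, and they have at least $2^{n-1}$ sign patterns. Either $(k+1)B>n$, or

$$n-1\le(k+1)B\log_2\big(8e(kQ+1)n\big)\le cB\ln^2D.$$

In both cases $B\ge cD^{k-1}/\ln^2D\ge cL^{k-1}/(\ln L)^{k+1}$. ∎

**Proof of Theorem 13**

*Step 1: the dataset.* Let $n=\lfloor(d-1)/2\rfloor$. Take orthonormal vectors $\nu$ and $\mathbf e_i^\pm$ for $1\le i\le n$, and let $\bar{\mathbf e}^\pm$ be the mean of the $\mathbf e_i^\pm$. For a small constant $\varepsilon\in(0,1)$ and $b=(1+2\sqrt\delta)^{1/2}$, put

$$x_i^\pm=\pm b\nu+\varepsilon(\mathbf e_i^\pm-\bar{\mathbf e}^\pm),\qquad F=\frac A{2n}\sum_{i,\pm}\phi(x_i^\pm).$$

On the line $\mathbb R\nu$, the gradient of $F$ is parallel to $\nu$, and $F(s\nu)=F(0)e^{-s^2/2}\cosh(bs)$. Since

$$\ln\cosh(bs)-s^2/2=\sqrt\delta\,s^2-b^4s^4/12+O(s^6),$$

there are equilibrium points $\pm s_0\nu$ with $s_0^2=(6+o(1))\sqrt\delta$ and $F(\pm s_0\nu)=F(0)(1+(3+o(1))\delta)$.

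For $z\perp\nu$, the numbers $\langle z,x_i^\pm\rangle$ have mean zero and modulus at most $|z|$. By convexity, $F(z)\le F(0)e^{-|z|^2/2}\cosh|z|\le F(0)$.

Choose $A$ with $A/C$ rational and $1-2\delta<F(0)<1-\delta$. The points $\pm s_0\nu$ then lie in $\{F>1\}$, and the hyperplane $\nu^\perp$ separates them in $\{F\ge1-\delta\}$. For small $\varepsilon$ and $\delta$,

$$A\le e^{(b^2+\varepsilon^2)/2}<C,\qquad F(x_i^\pm)\le\tfrac A2(1+e^{-2b^2})<1,$$

because $\frac{\sqrt e}2(1+e^{-2})<0.94$. Divide a fraction $A/C$ of the samples equally among the $x_i^\pm$, and the rest equally between $\pm s_0\nu$. By (1), $F$ is the exact solution.

*Step 2: the straight segment.* Let $G$ have at most $B$ centres among the training points, with $G(\pm s_0\nu)\ge1$. Suppose that

$$B\le\min\{n/2,\ \varepsilon^2/(512s_0^2)\}.$$

We show that $\pm s_0\nu$ are joined in $\{G\ge1\}$, which proves the theorem.

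Combine repeated centres. Let $\mathcal I$ be the set of points $x_i^\pm$ that have a nonzero coefficient in $G$. For $x\in\mathcal I$, let $t_x(s)$ be the corresponding term of $G(s\nu)$. It is a constant multiple of $e^{-s^2/2\pm bs}$. Put $T=\max_{|s|\le s_0}\sum_x|t_x(s)|$. Since $s_0$ is small, $\sum_x|t_x(s)|\ge T/2$ throughout $[-s_0,s_0]$.

Define

$$Z(s)=e^{s^2/2}G(s\nu),\qquad Y(s)=e^{s^2/2}+(\tfrac14-T)(s_0^2-s^2).$$

The centres $\pm s_0\nu$ contribute multiples of $e^{\pm s_0s}$ to $Z$. Hence, on $[-s_0,s_0]$,

$$Z''-s_0^2Z=(b^2-s_0^2)e^{s^2/2}\sum_xt_x(s)\le2T,\qquad Y''-s_0^2Y\ge2T+\tfrac12-s_0^2-\tfrac14s_0^4>2T.$$

So $Z-Y$ has no negative interior minimum. It is nonnegative at the endpoints, and therefore $Z\ge Y$. If $T\le1/4$, the straight segment lies in $\{G\ge1\}$ and we are done. Otherwise $G(s\nu)\ge1-Ts_0^2$ on the segment.

*Step 3: a detour when $T>1/4$.* Since $B\le n/2$, we can give each $x=x_i^\pm\in\mathcal I$ its own partner $x_{i'}^\pm\notin\mathcal I$ in the same group. Let $\sigma_x$ be the sign of the coefficient of $x$, and put

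$$w=\sum_{x\in\mathcal I}\sigma_x(\mathbf e_i^\pm-\mathbf e_{i'}^\pm).$$

Then $w\perp\nu$, $|w|^2=2|\mathcal I|$, and $\langle w,x\rangle=\varepsilon\sigma_x$ for $x\in\mathcal I$. For $|s|\le s_0$ and $0\le h\le h_0=\varepsilon/(64B)$,

$$e^{|\mathcal I|h^2}G(s\nu+hw)=G(s\nu)+\sum_xt_x(s)(e^{\sigma_x\varepsilon h}-1)\ge G(s\nu)+\tfrac14\varepsilon hT.$$

On the other hand, $e^{|\mathcal I|h^2}\le1+2Bh^2\le1+\frac18\varepsilon hT$. Hence $G(\pm s_0\nu+hw)\ge1$ for all $0\le h\le h_0$. Since $s_0^2\le\varepsilon h_0/8$, we also have $G(s\nu+h_0w)\ge1$ for all $|s|\le s_0$. These three segments join the two points. ∎

**Proof of Theorem 14**

Put $R^2=\frac43\ln C$ and $n=\lfloor\min\{d/2,\ R^4/(16\delta)\}\rfloor$. If $n$ is bounded in terms of $C$, a one-point dataset gives the claim, since it requires at least one centre. So assume that $n$ is large.

Take the $2n$ samples $\pm R\mathbf e_i$ for $1\le i\le n$, and give each the coefficient $C/(2n)$. Then

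$$F(y)=C^{1/3}e^{-|y|^2/2}\,\frac1n\sum_{i=1}^n\cosh(Ry^{(i)}).$$

At each sample, $F=C^{-1/3}(1+(\cosh(R^2)-1)/n)<1$. So $F$ is the exact solution by (1).

Suppose that $G$ has fewer than $n$ centres. Choose unit vectors $v\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_n)$ and $v'\in\operatorname{span}(\mathbf e_{n+1},\dots,\mathbf e_{2n})$ orthogonal to all of them. Then $G(tv)=G(tv')$ for every $t$.

Choose $t$ with $F(tv')=C^{1/3}e^{-t^2/2}=1-2\delta$, so that $t^2\ge R^2/2$. Then

$$F(tv)\ge(1-2\delta)\Big(1+\frac{R^2t^2}{2n}\Big)\ge(1-2\delta)(1+4\delta)\ge1.$$

The inclusions in the theorem would give $G(tv)\ge1>G(tv')$, a contradiction. ∎
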